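# THE EXPANSION OF A MONOTONE DIVERGENCE ON A SINGLE SIMPLEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corcuera and Giummolè proved that a smooth monotone divergence between multinomial distributions is, up to fourth order, a polynomial with constant coefficients in the moments of the likelihood ratio. Their proof uses arbitrarily many classes. We determine how much of such an expansion is forced when the divergence is given for one number $m\ge2$ of classes only. If it is $C^\infty$ and monotone under Markov kernels from these classes to themselves, every term of order less than $m(m-1)$ has this form, except for $m=3$, where the bound is 5. If it is $C^\infty$ and only invariant under sufficient kernels, the bound is $m(m-1)/2$, lowered by one for $m=3,4$. All these bounds are sharp. In particular, three classes force the fourth order expansion, and do not force the fifth order term.

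*Key words and phrases:* Čencov's theorem, divergence, Fisher metric, fixed alphabet, Markov kernel, moment.

## 1. Introduction

Two populations are often compared through a classification that is fixed in advance. An index of discrepancy is then a function of two probability vectors $p,q$ with $m$ components, and it should not grow when individuals are moved at random among the $m$ classes. This requirement makes no reference to finer classifications. The known descriptions of the local form of such an index, however, depend on them.

Write $\chi_h=\sum_i(q_i-p_i)^h/p_i^{h-1}$. Extending a second order result of Čencov (1972), Corcuera and Giummolè (1998, Theorem 3.3) showed that a smooth monotone divergence, defined for every number of classes, satisfies

$$D(p,q)=D_0+D_1\chi_2+D_2\chi_3+D_3\chi_4+D_4\chi_2^2+o(\|q-p\|^4)\tag{1.1}$$

with constant coefficients. Like Campbell (1986), they send each rational point of a simplex to the center of a larger one. Schwachhöfer et al. (2017) classified the invariant tensors of every order, again using all finite sample spaces. Bauer et al. (2016) characterized the Fisher metric on a single sample space, but that space is a compact manifold.

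For a fixed number of classes, the results we know assume a special form of $D$. When $m\ge3$, a monotone divergence that is a sum over the classes is an $f$-divergence (Pardo and Vajda (1997)), and a Bregman divergence invariant under sufficient kernels is a multiple of the Kullback–Leibler divergence (Jiao et al. (2014)). The latter paper shows that both statements fail for $m=2$.

Here we assume smoothness but no special form, and ask up to which order $m$ classes alone force an expansion like (1.1). The first order at which it can fail turns out to be the following.

| $m$ | 2 | 3 | 4 | $m\ge5$ |
|---|---|---|---|---|
| $\kappa_m$ (monotone divergences) | 2 | 5 | 12 | $m(m-1)$ |
| $\iota_m$ (invariant divergences) | 1 | 2 | 5 | $m(m-1)/2$ |

Thus (1.1) needs exactly three classes under monotonicity, and exactly four under invariance. With four classes, monotonicity fixes the form of the expansion up to order eleven. It also follows that, for every $m\ge2$, some smooth monotone divergence on $m$ classes has no smooth monotone extension to $m+1$ classes.

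Since no larger simplex is available, the proof uses smaller ones. Classes with nearly equal likelihood ratios behave as a simplex of lower dimension, and this permits an induction on $m$.

## 2. Some preliminary definitions

Let $m\ge2$ and $S_{m-1}=\{p\in\mathbb R^m:p_i>0,\ \sum_ip_i=1\}$. A *divergence on* $S_{m-1}$ is a real function on $S_{m-1}\times S_{m-1}$, and *smooth* means $C^\infty$. A *kernel* is an $m\times m$ stochastic matrix $K$ with no null column. It maps $S_{m-1}$ into itself by $(Kp)_j=\sum_ip_iK_{ij}$.

DEFINITION 2.1. $D$ is *monotone* if $D(Kp,Kq)\le D(p,q)$ for all $p,q$ and all kernels $K$. It is *invariant* if $D(Kp,Kq)=D(p,q)$ whenever $K$ is sufficient for $\{p,q\}$, that is, whenever some kernel takes $Kp,Kq$ back to $p,q$.

A monotone divergence is clearly invariant. The *law* of $(p,s)\in S_{m-1}\times\mathbb R^m$ is the measure $\sum_ip_i\delta_{s_i}$ on the real line.

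PROPOSITION 2.1. *$D$ is invariant if and only if $D(p,q)$ depends only on the law of $(p,s)$, where $s_i=q_i/p_i-1$.*

PROOF. If $(p,s)$ and $(p',s')$ have the same law $\mu$, the kernel $K_{ij}=p'_j1\{s_i=s'_j\}/\mu(\{s_i\})$ takes $p,q$ to $p',q'$, and a kernel of the same kind takes them back.

Conversely, let $p'=Kp$, $q'=Kq$, and let $(I,J)$ have distribution $p_iK_{ij}$. Then $s'_J=E(s_I\mid J)$, so no kernel increases the second moment of the law. A sufficient kernel must preserve it, and then $s'_J=s_I$ almost surely. □

For arbitrary $(p,s)$ we write

$$s_{ij}=s_i-s_j,\qquad \Delta(s)=\prod_{i<j}s_{ij},\qquad M_h=\sum_ip_is_i^h,\qquad \chi_h=\sum_ip_i(s_i-M_1)^h .$$

When $s_i=q_i/p_i-1$ we have $M_1=0$, and $\chi_h$ is as in the introduction. The vector field $\partial_{ij}=\partial/\partial p_i-\partial/\partial p_j$ is tangent to the simplex, and is always applied with $s$ fixed.

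DEFINITION 2.2. $D$ has a *moment expansion of order* $N$ if there is a polynomial $\Pi$, not depending on $p$, such that at every $p$

$$D(p,q)=\Pi(\chi_2,\dots,\chi_N)+O(\|q-p\|^{N+1}).$$

For $N\le1$, $\Pi$ is a constant.

## 3. The case of a fixed number of classes

### 3.1 *Invariant forms*

A *form of degree $k$ on $m$ classes* is a function $T(p,s)$ on $S_{m-1}\times\mathbb R^m$ that is a homogeneous polynomial of degree $k$ in $s$, with coefficients smooth in $p$. It is *symmetric* if it is unchanged by simultaneous permutations of $p$ and $s$.

DEFINITION 3.1. $\mathcal I_m^k$ is the space of forms of degree $k$ that depend only on the law of $(p,s)$ and are unchanged when a constant is added to all the $s_i$. $\mathcal A_m^k$ is the subspace of those satisfying

$$\frac1{p_i}\frac{\partial T}{\partial s_i}=\frac1{p_j}\frac{\partial T}{\partial s_j}\qquad\text{whenever }s_i=s_j.\tag{3.1}$$

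$\mathcal M_m^k$ is the real span of the products $\chi_{h_1}\cdots\chi_{h_n}$ with all $h_i\ge2$ and $\sum h_i=k$, the empty product being 1.

We have $\mathcal M_m^k\subset\mathcal A_m^k\subset\mathcal I_m^k$. For fixed weights $p$, (3.1) is the quasi-invariance condition familiar from the study of deformed Newton sums; see Sergeev and Veselov (2004) and Brookner et al. (2016). In our problem the weights vary, and the dependence on them is what has to be found.

The Taylor terms of a smooth divergence are the forms

$$T_k(p,s)=\frac1{k!}\frac{d^k}{d\varepsilon^k}D\big(p,\;p(1+\varepsilon(s-M_1))\big)\Big|_{\varepsilon=0},$$

where vectors are multiplied componentwise. Thus $D$ has a moment expansion of order $N$ exactly when $T_k\in\mathcal M_m^k$ for all $k\le N$.

PROPOSITION 3.1. *Let $D$ be smooth. If $D$ is invariant, then $T_k\in\mathcal I_m^k$. If $D$ is monotone, then $T_k\in\mathcal A_m^k$.*

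PROOF. The first statement follows from Proposition 2.1. For the second, suppose $s_i=s_j$, and let $v$ have components $v_i=1/p_i$, $v_j=-1/p_j$, and zero otherwise. Put

$$q_u=p(1+\varepsilon(s+uv-M_1)).$$

Consider the kernel that pools the classes $i,j$ and divides them again in the ratio $p_i:p_j$. It fixes $p$ and takes $q_u$ to $q_0$. Hence $u\mapsto D(p,q_u)$ has a minimum, and so a zero derivative, at $u=0$, for all small $\varepsilon$. Differentiating $k$ times in $\varepsilon$ gives (3.1). □

From now on $\mathcal F$ denotes either $\mathcal A$ or $\mathcal I$. A form $T\in\mathcal F_m^k$ is a function of laws with at most $m$ atoms, so it has a restriction $T^{(r)}$ to $r\le m$ classes. This can be computed by splitting the last of the $r$ classes into equal parts, and the chain rule shows that $T^{(r)}\in\mathcal F_r^k$. In particular,

$$T^{(2)}(\lambda,1-\lambda;s_1,s_2)=\phi(\lambda)s_{12}^k,\qquad \phi(1-\lambda)=(-1)^k\phi(\lambda).\tag{3.2}$$

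On two classes,

$$\chi_h=\lambda(1-\lambda)\left[(1-\lambda)^{h-1}-(-\lambda)^{h-1}\right]s_{12}^h .$$

So if $T\in\mathcal M_m^k$ and $k\ge1$, then $\phi$ is a polynomial of degree at most $k$, divisible by $\lambda(1-\lambda)$.

To study a form $F$ on $r$ classes near $s_1=s_2$, put $p_1=a\lambda$ and $p_2=a(1-\lambda)$, and write

$$F=\sum_l\psi_l\,s_{12}^l,\tag{3.3}$$

where $\psi_l$ is a function of $\lambda,p_3,\dots,p_r,s_2,\dots,s_r$. In these coordinates $\partial_{12}=a^{-1}\partial/\partial\lambda$.

DEFINITION 3.2. A symmetric form $F$ has *level* $L$ if $\partial_{12}^lF$ is divisible by $s_{12}^l$ for all $l\le L$. Equivalently, $\psi_l$ is a polynomial in $\lambda$ of degree at most $l$, for all $l<L$.

The elements of $\mathcal M_r^k$ have every level, because $\lambda$ enters $M_h$ only through the term $a\lambda(s_1^h-s_2^h)$. The next lemma shows how spare classes produce the same behaviour.

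LEMMA 3.1. *Let $T\in\mathcal F_m^k$, $3\le r\le m$ and $n=m-r+2$. Suppose that $L\ge1$ and $\mathcal F_n^l=\mathcal M_n^l$ for all $l<L$. Then, in the expansion (3.3) of $T^{(r)}$, $\psi_0$ does not depend on $\lambda$, and*

$$\psi_l=\frac{\lambda^l}{l!}\frac{\partial^l\psi_0}{\partial s_2^l}+\lambda(1-\lambda)\,\omega_l,\qquad 1\le l<L,\tag{3.4}$$

*where $\omega_1=0$ and $\omega_l$ is a polynomial in $\lambda$ of degree at most $l-2$.*

PROOF. Fix $p_3,\dots,p_r$, $s_3,\dots,s_r$ and $z\in\mathbb R$. For $(w,x)\in S_{n-1}\times\mathbb R^n$, put $\bar x=\sum w_ix_i$ and

$$U(w,x)=T(aw_1,\dots,aw_n,p_3,\dots,p_r;\ z+x_1-\bar x,\dots,z+x_n-\bar x,s_3,\dots,s_r).$$

This function depends only on the law of $(w,x)$ and is unchanged by translations of $x$. It inherits (3.1) when $T$ satisfies it, since $w_i^{-1}\partial/\partial x_i-w_j^{-1}\partial/\partial x_j$ annihilates $\bar x$. Hence its homogeneous part $U_l$ of degree $l$ in $x$ belongs to $\mathcal F_n^l$.

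Write $U_l^{(2)}=\phi_l(\lambda,z)(x_1-x_2)^l$. By hypothesis $\phi_0$ does not depend on $\lambda$. For $1\le l<L$, $\phi_l$ is a polynomial in $\lambda$ of degree at most $l$, divisible by $\lambda(1-\lambda)$. The $\phi_l$ are polynomials in $z$, so their $z$-derivatives have the same properties. Finally,

$$T^{(r)}=\sum_l\phi_l(\lambda,s_2+\lambda s_{12})\,s_{12}^l,\qquad\text{so that}\qquad \psi_l=\sum_{j=0}^l\frac{\lambda^j}{j!}\frac{\partial^j\phi_{l-j}}{\partial z^j}(\lambda,s_2).$$

This gives (3.4). □

Let $H_r=p_1\cdots p_r\,\Delta(s_1,\dots,s_r)^2$. The following lemma rests on the classical expression of moment determinants through Vandermonde determinants; see, for instance, Lindsay (1989).

LEMMA 3.2. *If $F=H_rR\in\mathcal I_r^k$, where $R$ is a polynomial with constant coefficients in $s_1,\dots,s_r,M_1,M_2,\dots$, then $F\in\mathcal M_r^k$.*

PROOF. $R$ is symmetric. Averaging over permutations, we may write it as a polynomial in the $M_h$ whose coefficients are symmetric polynomials $g(s)$. Each $g\Delta$ is alternating, hence a linear combination of determinants $\det(s_i^{a_j})$. Moreover,

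$$p_1\cdots p_r\,\det(s_i^{a_j})_{i,j}\,\det(s_i^{l-1})_{i,l}=\det(M_{a_j+l-1})_{j,l}.$$

So $F$ is a polynomial in the $M_h$. Replacing $s$ by $s-M_1$ leaves $F$ unchanged and turns it into a polynomial in the $\chi_h$. □

The next two lemmas give the bounds on the degree. They are proved in the Appendix.

LEMMA 3.3. *Let $T\in\mathcal I_3^k$ satisfy (3.4), with $1\le k\le3L-2$. Then the function $\phi$ in (3.2) is a polynomial of degree at most $k$, and $\phi(0)=\phi(1)=0$.*

LEMMA 3.4. *A symmetric form on $r\ge3$ classes, of level $L$ and of degree less than $(r-1)L$, is a polynomial with constant coefficients in $s_1,\dots,s_r,M_1,\dots,M_{r-1}$.*

THEOREM 3.1. *Let $m\ge2$, and let $\kappa_m,\iota_m$ be as in the table of Section 1. Then $\mathcal A_m^k=\mathcal M_m^k$ for $k<\kappa_m$, and $\mathcal I_m^k=\mathcal M_m^k$ for $k<\iota_m$.*

PROOF. Let $(\mathcal F,\theta)$ be $(\mathcal A,\kappa)$ or $(\mathcal I,\iota)$. We need two inequalities:

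$$\theta_m\le3\theta_{m-1}-1\qquad(m\ge3),\tag{3.5}$$

$$\theta_m-r(r-1)\le(r-1)(\theta_n-2)\qquad(r,n\ge3,\ m=r+n-2).\tag{3.6}$$

The first is read from the table for $m\le5$, and follows from $m<3(m-2)$ for $m\ge6$. For the second, put $b=n-1\ge2$ and $c=r-1\ge2$, so that $m=b+c$. For $\kappa$, (3.6) reduces to

$$b(b-1)\le c(\kappa_{b+1}-2b),$$

and $\kappa_{b+1}-2b$ equals 1 for $b=2$ and $b(b-1)$ for $b\ge3$. For $\iota$, since $\iota_m\le\binom m2$, it suffices that

$$\tbinom b2\le c(\iota_{b+1}-b)+\tbinom c2,$$

and $\iota_{b+1}-b$ equals $0$, $2$, $\binom b2$ for $b=2$, $b=3$, $b\ge4$ respectively. So (3.6) holds in both cases.

We argue by induction on $m$. A form in $\mathcal I_m^0$ equals its value at the law $\delta_0$, so it is constant. A form $\phi(\lambda)s_{12}\in\mathcal A_2^1$ vanishes by (3.1). This settles $m=2$.

Let $m\ge3$, $1\le k<\theta_m$ and $T\in\mathcal F_m^k$. We subtract elements of $\mathcal M_m^k$ so as to make $T^{(2)},T^{(3)},\dots$ vanish in turn.

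*Two classes.* Lemma 3.1 applies with $r=3$ and $L=\theta_{m-1}$. By (3.5), Lemma 3.3 then applies to $T^{(3)}$. If $k=1$, it gives $T^{(2)}=0$. Otherwise it gives $T^{(2)}=H_2R$, where $R$ is a polynomial in $s_{12}$ and $\lambda s_{12}=M_1-s_2$. By Lemma 3.2, $T^{(2)}\in\mathcal M_2^k$. After subtracting the same polynomial in the $\chi_h$ from $T$, we have $T^{(2)}=0$.

*From $r-1$ to $r$ classes, for $3\le r<m$.* Suppose $T^{(r-1)}=0$. Put $n=m-r+2$, so that $3\le n<m$, and apply Lemma 3.1 with $L=\theta_n\ge2$. We have $\psi_0=0$, and hence $\psi_1=0$. By symmetry $T^{(r)}$ is divisible by $\Delta^2$. Thus either it is zero, or

$$T^{(r)}=H_rR=a^2\lambda(1-\lambda)s_{12}^2\,VR,$$

where $R$ is a symmetric form of degree $k-r(r-1)$ and $V=p_3\cdots p_r\Delta^2/s_{12}^2$.

For $l<L-2$, the coefficient of $s_{12}^l$ in $VR$ is $\omega_{l+2}/a^2$, of degree at most $l$ in $\lambda$. So $\partial_{12}^l(VR)=V\partial_{12}^lR$ is divisible by $s_{12}^l$ for $l\le L-2$. Since $V$ is prime to $s_{12}$, $R$ has level $L-2$. By (3.6), its degree is less than $(r-1)(L-2)$. Lemmas 3.4 and 3.2 give $T^{(r)}\in\mathcal M_r^k$, and after a subtraction $T^{(r)}=0$.

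*All $m$ classes.* Now $T^{(m-1)}=0$, so $T$ vanishes on every hyperplane $s_i=s_j$ and is divisible by $\Delta$. If (3.1) holds, a transversal derivative also vanishes on each hyperplane, and $T$ is divisible by $\Delta^2$. Since $\deg\Delta\ge\iota_m$ and $\deg\Delta^2\ge\kappa_m$, we conclude that $T=0$. □

*Remark.* For $\kappa$ and $m\ge5$, both (3.5) and (3.6) are strict, so every step but the last also applies to $k=m(m-1)$. In that degree, $\mathcal A_m^k$ therefore consists exactly of the sums of an element of $\mathcal M_m^k$ and a form $g(p)\Delta(s)^2$, with $g$ smooth and symmetric.

### 3.2 *The expansion of the divergence*

Proposition 3.1 and Theorem 3.1 together give our main result.

THEOREM 3.2. *Let $D$ be a smooth divergence on $S_{m-1}$, $m\ge2$. If $D$ is monotone, it has a moment expansion of order $\kappa_m-1$. If $D$ is invariant, it has a moment expansion of order $\iota_m-1$. In particular, (1.1) holds in the first case for $m\ge3$, and in the second for $m\ge4$.*

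COROLLARY 3.1. *Let $m\ge3$. A smooth Riemannian metric $g$ on $S_{m-1}$ such that $g_{Kp}(Ku,Ku)\le g_p(u,u)$ for all $p$, all tangent vectors $u$ and all kernels $K$ is a constant multiple of the Fisher metric. The connection induced by a smooth monotone divergence on $S_{m-1}$ with nonzero second order term is an $\alpha$-connection.*

PROOF. For the first statement, apply (1.1) to $D(p,q)=g_p(q-p,q-p)$. For the second, use the first $m-1$ components as coordinates. By (1.1), the induced metric is $2D_1$ times the Fisher metric, and the induced connection has coefficients

$$-\frac{\partial^3D}{\partial q_i\partial q_j\partial p_k}\Big|_{q=p}=(2D_1+6D_2)\left(\frac{\delta_{ijk}}{p_i^2}-\frac1{p_m^2}\right).$$

The constant multiples of the array in parentheses are the coefficients of the $\alpha$-connections (Amari (1985)). □

### 3.3 *Optimality of the orders*

We first construct forms of the critical degrees.

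PROPOSITION 3.2. *For every $m\ge2$:*

1. *there is $\Psi\in\mathcal A_m^{\kappa_m}\setminus\mathcal M_m^{\kappa_m}$ that is a polynomial in $(p,s)$ and satisfies $\partial\Psi/\partial s_j=0$ on the face $p_j=0$, for each $j$;*
2. *there is $\Theta\in\mathcal I_m^{\iota_m}\setminus\mathcal M_m^{\iota_m}$ that is rational in $(p,s)$.*

PROOF. A law with $m$ atoms determines $(p,s)$ up to a permutation. For a symmetric form, dependence on the law alone therefore has to be checked only where two of the $s_i$ coincide.

1\. For $m\ne3$, take $\Psi=(p_1\cdots p_m)^2\Delta(s)^2$. It vanishes to second order on each hyperplane $s_i=s_j$, so it lies in $\mathcal A_m^{\kappa_m}$. Its coefficient $\psi_2$ has degree four in $\lambda$, so it does not lie in $\mathcal M_m^{\kappa_m}$.

For $m=3$, let $\phi(\lambda)=\lambda^3(1-\lambda)^3(1-2\lambda)$. With $\{i,j,h\}=\{1,2,3\}$, put

$$\Psi=\sum_{i=1}^3\phi(p_i)G_i,\qquad G_i=s_{ij}^2s_{ih}^2\left(5\,\frac{p_js_{ij}+p_hs_{ih}}{p_j+p_h}-2s_{ij}-2s_{ih}\right).\tag{3.7}$$

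This is a polynomial, because $1-p_i$ divides $\phi(p_i)$.

On $s_j=s_h$, the forms $G_j$ and $G_h$ vanish to second order. There $G_i=s_{ij}^5$, and its derivatives in $s_j$ and $s_h$ are $-5s_{ij}^4/(p_j+p_h)$ times $p_j$ and $p_h$ respectively. So (3.1) holds. On the same hyperplane $\Psi=\phi(p_i)s_{ij}^5$, which depends only on the law since $\phi(1-\lambda)=-\phi(\lambda)$. Thus $\Psi\in\mathcal A_3^5$, and $\Psi\notin\mathcal M_3^5$ because $\phi$ has degree seven.

On $p_3=0$, with $x=s_{12}$ and $y=s_{13}$,

$$\Psi=\phi(p_1)\left[x^2y^2(3x-2y)+x^2(y-x)^2(x+2y)\right]=\phi(p_1)x^5,$$

which does not depend on $s_3$. The other faces follow by symmetry.

2\. For $m\ne3,4$, take $\Theta=\Delta(p)\Delta(s)$. For $m=3$, take $\Theta=s_{12}^2+s_{13}^2+s_{23}^2$. Both depend only on the law, and both violate (3.1).

For $m=4$ we extend (3.7). Given $i$, let $e_1,e_2,e_3$ be the elementary symmetric functions of the three numbers $s_{ij}$, $j\ne i$, and let $b_h=\sum_{j\ne i}p_js_{ij}^h/(1-p_i)$. Put

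$$A_i=e_3\,(10b_2-5b_1e_1+8e_2-2e_1^2).$$

Given a pair $I$ of classes with complement $J$, let $p_I=\sum_{I}p_i$ and $\bar s_I=\sum_{I}p_is_i/p_I$. Put

$$B_I=\Big[5(\bar s_I-\bar s_J)-2\sum_{I}s_i+2\sum_{J}s_j\Big]\prod_{i\in I,\,j\in J}s_{ij}.$$

Since $\phi(p_I)B_I=\phi(p_J)B_J$, the form

$$\Theta=\sum_{i=1}^4\phi(p_i)A_i+\sum_{j=1}^3\phi(p_j+p_4)B_{\{j,4\}}$$

is symmetric.

On $s_3=s_4$, the terms $A_3,A_4,B_{\{1,4\}},B_{\{2,4\}}$ vanish, and $B_{\{3,4\}}=G_3$. When the three numbers $s_{ij}$ are $x,y,y$, we have $b_2=b_1(x+y)-xy$, and hence $A_i=x^2y^2(5b_1-2x-2y)$. So $A_1=G_1$ and $A_2=G_2$, with weights $(p_1,p_2,p_3+p_4)$. Thus $\Theta$ restricts to (3.7), and $\Theta\in\mathcal I_4^5\setminus\mathcal M_4^5$. □

To turn $\Psi$ into a monotone divergence we use the distance of Zolotarev (1976),

$$\zeta(\nu,\nu')=\sup\Big\{\Big|\int f\,d(\nu-\nu')\Big|:f\in C^2(\mathbb R),\ |f''|\le1\Big\},$$

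and the following estimate, also proved in the Appendix.

LEMMA 3.5. *For $\Psi$ as in Proposition 3.2 there is a constant $C$ such that $|\Psi(\nu)-\Psi(\nu')|\le C\zeta(\nu,\nu')$ for all laws $\nu,\nu'$ on $[-1,1]$ with mean zero and at most $m$ atoms.*

Given $p,q$, put

$$w=\frac{p+q}2,\qquad t_i=\frac{q_i-p_i}{q_i+p_i},\qquad \nu=\sum_iw_i\delta_{t_i},\qquad \tau_h=\int x^h\,\nu(dx).$$

The law $\nu$ has mean zero and is carried by $[-1,1]$. Let primes denote the same objects for $Kp,Kq$. If $(I,J)$ has distribution $w_iK_{ij}$, then $t'_J=E(t_I\mid J)$. Hence $\gamma=\tau_2-\tau_2'\ge0$, and Jensen's inequality gives

$$\frac\gamma2\min_{[-1,1]}f''\ \le\ \int f\,d(\nu-\nu')\ \le\ \frac\gamma2\max_{[-1,1]}f''.\tag{3.8}$$

Also, with $s_i=q_i/p_i-1$,

$$\tau_h=2^{-h}\sum_ip_is_i^h(1+s_i/2)^{1-h}=2^{-h}\chi_h+\cdots,\tag{3.9}$$

where the remaining terms of the series are constant multiples of $\chi_{h+1},\chi_{h+2},\dots$.

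THEOREM 3.3. *For every $m\ge2$ there is a smooth monotone divergence on $S_{m-1}$ with no moment expansion of order $\kappa_m$, and a smooth invariant divergence with no moment expansion of order $\iota_m$. Both can be taken rational in $(p,q)$.*

PROOF. In the invariant case take $D(p,q)=\Theta(p,s)$. In the monotone case take

$$D(p,q)=\tau_2+\varepsilon\,\Psi(w,t),\qquad 0<\varepsilon\le2/C.\tag{3.10}$$

By (3.8), $\zeta(\nu,\nu')\le\gamma/2$. Lemma 3.5 then gives

$$D(p,q)-D(Kp,Kq)\ge\gamma-\varepsilon C\gamma/2\ge0.$$

Let $k=\kappa_m$. Since $w=p+O(\|s\|)$ and $t=s/2+O(\|s\|^2)$, the term $T_k$ of $D$ is $\varepsilon2^{-k}\Psi$ plus a multiple of $\chi_k$. It does not belong to $\mathcal M_m^k$. □

Let $E:S_{m-1}\to S_m$ be the Markov embedding that splits the last class into halves. We say that $D'$ *extends* $D$ if $D'(Ep,Eq)=D(p,q)$.

COROLLARY 3.2. *The divergence (3.10) has no smooth monotone extension to $m+1$ classes.*

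PROOF. An extension would have a moment expansion of order $\kappa_{m+1}-1\ge\kappa_m$. Since $E$ preserves every $\chi_h$, so would $D$. □

## 4. The case of arbitrary sample spaces

We now compare divergences on one simplex with those of Corcuera and Giummolè (1998). These are defined on every measurable space and are monotone under all Markov kernels. They are also *regular*: their value is the limit of their values on finite sub-$\sigma$-fields increasing to the whole $\sigma$-field.

PROPOSITION 4.1. *Let $N\ge2$, and let $\Pi$ be a polynomial in $\chi_2,\dots,\chi_N$ in which the monomial $\chi_2$ has a positive coefficient. There is a monotone and regular divergence that is smooth on every simplex and has there the moment expansion $\Pi$ of order $N$.*

PROOF. The system (3.9) is triangular. Hence, up to $O(\|q-p\|^{N+1})$,

$$\Pi=c_0+\sum_{h=2}^Nc_h\tau_h+B(\tau_2,\dots,\tau_N),$$

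where $c_2>0$ and the polynomial $B$ has no constant or linear terms.

Choose a smooth $f$ with $f''\ge c_2$ that equals $\sum_{h\ge2}c_hx^h$ near zero. Multiplying $B$ by a rescaled cutoff function, we obtain a smooth $\tilde B$ that equals $B$ near zero and has all first derivatives bounded by a prescribed $\eta>0$.

For probability measures $P,Q$ on any space, let $\nu$ be the distribution of $d(Q-P)/d(Q+P)$ under $(P+Q)/2$, let $\tau_h$ be its moments, and put

$$D(P,Q)=c_0+\int f\,d\nu+\tilde B(\tau_2,\dots,\tau_N).$$

This is smooth on every simplex and has the required expansion. Any Markov kernel replaces $d(Q-P)/d(Q+P)$ by a conditional expectation, so (3.8) still holds. The kernel therefore lowers $D$ by at least

$$\gamma\Big(\frac{c_2}2-\eta\sum_{h=2}^N\tbinom h2\Big),$$

which is nonnegative for small $\eta$. Regularity follows from the convergence of bounded martingales. □

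THEOREM 4.1. *Let $m\ge3$. Every smooth monotone divergence on $S_{m-1}$ with nonzero second order term agrees, up to $O(\|q-p\|^{\kappa_m})$, with a monotone and regular divergence that is smooth on every simplex. The exponent $\kappa_m$ cannot be replaced by $\kappa_m+1$.*

PROOF. The kernel whose rows all equal $p$ gives $D(p,q)\ge D(p,p)$. So the coefficient of $\chi_2$ in Theorem 3.2 is positive, and Proposition 4.1 applies with $N=\kappa_m-1$.

On the other hand, as in Corollary 3.2, a monotone divergence that is smooth on every simplex has a moment expansion of order $\kappa_m$ on $S_{m-1}$. The divergence (3.10), whose second order term is $\chi_2/4$, has none. □

### 4.1 *Concluding remarks*

For $m\ge3$ and $D_1\neq0$, Theorem 3.2 and Proposition 4.1 describe completely the Taylor polynomials of order less than $\kappa_m$ of smooth monotone divergences: they are polynomials in the $\chi_h$, subject only to $D_1>0$. An asymptotic calculation that uses only these terms thus gains nothing from divergences designed for the given number of classes.

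We have not determined the inequalities that the coefficients must satisfy when $D_1=0$, nor the least differentiability under which Theorem 3.2 holds.

## 5. Appendix

PROOF OF LEMMA 3.3. Throughout, $\{i,j,h\}=\{1,2,3\}$. By symmetry and translation invariance, (3.3) can be written

$$T=\sum_l\beta_l\Big(\frac{p_j}{p_j+p_h},\,p_i\Big)s_{ih}^{k-l}s_{jh}^l .\tag{5.1}$$

Here $\beta_0=\phi(p_i)$. By (3.4), for $1\le l<L$ the function $\beta_l$ is a polynomial of degree at most $l$ in its first argument, and vanishes when that argument is zero.

Since $3\le k+2\le3L$, we can choose integers $L_1,L_2,L_3\in[1,L]$ with sum $k+2$. Each is at most $k$. If $G$ is a homogeneous polynomial of degree $k$ in the differences $s_{ij}$, then

$$G\,\frac{s_{13}\,ds_{23}-s_{23}\,ds_{13}}{s_{23}^{L_1}\,s_{13}^{L_2}\,s_{12}^{L_3}}$$

is a rational differential on the projective line with coordinates $(s_{13}:s_{23})$. Let $\rho_i(G)$ be its residue at the point $s_{jh}=0$. These are the only possible poles, so $\rho_1+\rho_2+\rho_3=0$. Also, $\rho_i$ vanishes on multiples of $s_{jh}^{L_i}$, and

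$$\rho_1(s_{13}^k)=\operatorname{Res}_{x=0}\,x^{-L_1}(1-x)^{-L_3}>0.\tag{5.2}$$

Put $F_i(p)=\rho_i(T(p,\cdot))$. These smooth functions on $S_2$ have sum zero. Only the terms $l<L_i$ of (5.1) contribute to $F_i$. Therefore $\partial_{jh}^{L_i}F_i=0$, and

$$F_i(p)\to\phi(p_i)\,\rho_i(s_{ih}^k)\qquad\text{as }p_j\to0\text{ with }p_i\text{ fixed}.\tag{5.3}$$

It follows that $F_1=-F_2-F_3$ is annihilated both by $\partial_{23}^{L_1}$ and by $\partial_{13}^{L_2}\partial_{12}^{L_3}$. These operators are coprime homogeneous polynomials in $\partial_{13},\partial_{23}$, and their degrees add up to $k+2$. Their Sylvester matrix is invertible, so the ideal they generate contains every homogeneous polynomial of degree $k+1$. All derivatives of $F_1$ of order $k+1$ thus vanish, and $F_1$ is a polynomial of degree at most $k$. The same holds for $F_2$ and $F_3$. By (5.2) and (5.3), $\phi$ is a polynomial of degree at most $k$.

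We now evaluate at the vertex $e=(0,0,1)$. Approaching it along the edge $p_1=0$, and using $\phi(1)=(-1)^k\phi(0)$, we get

$$F_2(e)+F_3(e)=\phi(0)\,(\rho_2+\rho_3)(s_{23}^k)=-\phi(0)\,\rho_1(s_{23}^k)=0,$$

because $k\ge L_1$. Hence $F_1(e)=0$. Along the edge $p_2=0$ we get $F_1(e)=\phi(0)\rho_1(s_{13}^k)$. By (5.2), $\phi(0)=0$, and so $\phi(1)=0$. □

PROOF OF LEMMA 3.4. Let $R$ be the form and $d$ its degree. We work with polynomials in $s$ having coefficients smooth in $p$, divided by products of the $s_{ij}$. Such a quotient is a polynomial if it has no pole on any hyperplane $s_i=s_j$. For a symmetric quotient it suffices to check $s_1=s_2$.

For fixed distinct $s_i$, the moments $M_1,\dots,M_{r-1}$ are affine coordinates on $S_{r-1}$. Indeed $p_i=\sum_{h=0}^{r-1}c_{ih}M_h$, where

$$\sum_{h=0}^{r-1}c_{ih}(s)z^h=\prod_{j\ne i}\frac{z-s_j}{s_{ij}} .$$

Since $\sum_ic_{ih}=0$ for $h\ge1$, the corresponding coordinate vector fields are

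$$Y_h=\sum_{i\ne2}c_{ih}\partial_{i2}=u_hZ+W_h,$$

where

$$Z=s_{12}^{-1}\partial_{12},\qquad u_h=s_{12}c_{1h},\qquad W_h=\sum_{i\ge3}c_{ih}\partial_{i2}.$$

All these operators commute, since they differentiate in $p$ and their coefficients depend on $s$ alone. The operator $Y_h$ preserves symmetry and lowers the degree by $h$. None of $u_h$, $W_h$ and $1/u_{r-1}=\prod_{j\ge3}s_{1j}$ has a pole on $s_1=s_2$.

By hypothesis, $Z^lR$ has no pole for $l\le L$. The binomial formula shows that $Y_{r-1}^lR$ has no pole on $s_1=s_2$ for $l\le L$, so it is a polynomial. But $Y_{r-1}^LR$ has degree $d-(r-1)L<0$, and is therefore zero. Consequently $Y_{r-1}^lR$ is a polynomial for every $l$.

Now $Z=(Y_{r-1}-W_{r-1})/u_{r-1}$, so $Z^lR$ has no pole on $s_1=s_2$ for any $l$. It follows that every

$$Y^\alpha R=Y_1^{\alpha_1}\cdots Y_{r-1}^{\alpha_{r-1}}R$$

is a polynomial in $s$. Its degree is $d-\sum_hh\alpha_h$, so only finitely many of these are nonzero. Taylor's formula at a fixed $p^0\in S_{r-1}$ gives

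$$R(p,s)=\sum_\alpha\frac{(Y^\alpha R)(p^0,s)}{\alpha!}\prod_{h=1}^{r-1}\big(M_h(p,s)-M_h(p^0,s)\big)^{\alpha_h}$$

for distinct $s_i$, and by continuity for all $s$. □

PROOF OF LEMMA 3.5. The restrictions of $\Psi$ to $r\le m$ classes, also denoted by $\Psi$, are again polynomials satisfying (3.1) and the condition on the faces. The letter $C$ denotes constants depending only on $\Psi$.

*Merging two atoms.* By the condition on the faces,

$$\Lambda_{ij}=\partial_{ij}\Psi-\frac{s_{ij}}{p_j}\frac{\partial\Psi}{\partial s_j}$$

is a polynomial in $(p,s)$. It is the derivative of $\Psi$ along the motion that increases $p_i$ at unit speed while keeping $s_i$, $p_i+p_j$, $p_is_i+p_js_j$ and the other classes fixed.

Let $\nu$ be the law of $(p,s)$, and let $\nu_{ij}$ be obtained by merging the atoms $i,j$ at their barycenter. Along the motion, $\nu_{ij}$ is constant and $s_{ij}$ has derivative $s_{ij}/p_j$. By (3.1), $\Psi(\nu)-\Psi(\nu_{ij})$ is $s_{ij}^2$ times a smooth function. Hence the polynomial $\Lambda_{ij}$ is divisible by $s_{ij}^2$, and

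$$|\Lambda_{ij}|\le Cs_{ij}^2\qquad\text{for }s\in[-1,1]^r.\tag{5.4}$$

Run the motion backwards until $p_i=0$. Then $s_j$ moves to the barycenter and $|s_{ij}|$ decreases. At the end $\Psi$ does not depend on $s_i$, so it equals $\Psi(\nu_{ij})$. This gives the first of the bounds

$$|\Psi(\nu)-\Psi(\nu_{ij})|\le Cp_is_{ij}^2,\qquad \zeta(\nu,\nu_{ij})\le p_is_{ij}^2.\tag{5.5}$$

The second follows from Taylor's formula at the barycenter.

*The induction.* We use induction on the total number of atoms of $\nu$ and $\nu'$, which is at most $2m$. Write $\zeta=\zeta(\nu,\nu')$. We may suppose that $\nu=\sum_{i=1}^rp_i\delta_{s_i}$, with distinct $s_i$, has at least as many atoms as $\nu'$. If $r=1$, both laws are $\delta_0$.

Otherwise let $d_i$ be the distance from $s_i$ to the nearest other atom of $\nu$. Fix a smooth $b\ge0$ supported in $(-1/4,1/4)$ with $b(0)=1$, and let $A=\max|b''|$. If $p_id_i^2\le A\zeta$ for some $i$, merge that atom with a nearest neighbour $j$. Then $\zeta(\nu_{ij},\nu')\le(1+A)\zeta$, and the result follows from (5.5) and the induction hypothesis.

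It remains to treat the case where $p_id_i^2>A\zeta$ for all $i$. Then

$$\int b\Big(\frac{x-s_i}{d_i}\Big)\nu'(dx)\ge p_i-\frac{A\zeta}{d_i^2}>0 .$$

So $\nu'$ has an atom in each of the $r$ disjoint intervals $J_i=[s_i-d_i/4,\,s_i+d_i/4]$. As it has at most $r$ atoms, $\nu'=\sum_ip_i'\delta_{s_i'}$ with $s_i'\in J_i$.

Join the two laws by the path

$$\hat p_i=(1-u)p_i+up_i',\qquad \hat p_i\hat s_i=(1-u)p_is_i+up_i's_i',\qquad 0\le u\le1.$$

Along it $\hat s_i\in J_i\cap[-1,1]$. Fix $u$, evaluate all derivatives at $(\hat p,\hat s)$, and define the affine functions

$$\ell_i(x)=\partial_{i1}\Psi+\frac{x-\hat s_i}{\hat p_i}\frac{\partial\Psi}{\partial s_i},$$

with $\partial_{11}=0$. The chain rule gives

$$\frac{d\Psi}{du}=\sum_i\big[p_i'\ell_i(s_i')-p_i\ell_i(s_i)\big].\tag{5.6}$$

Let $s_i,s_j$ be consecutive atoms, at distance $g$. Then $g/2\le|\hat s_i-\hat s_j|\le3g/2$. The function $\ell_i-\ell_j$ takes the values $\Lambda_{ij}$ at $\hat s_i$ and $-\Lambda_{ji}$ at $\hat s_j$. By (5.4), it is bounded by $Cg^2$ between these points, and its slope is bounded by $Cg$.

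The gap between $J_i$ and $J_j$ has length at least $g/2$. Across it we pass from $\ell_i$ to $\ell_j$ with a smooth step function whose first two derivatives are bounded by $C/g$ and $C/g^2$. Doing this in every gap, and continuing affinely beyond the extreme intervals, we obtain $f\in C^2(\mathbb R)$ with $f=\ell_i$ on $J_i$ and $|f''|\le C$. By (5.6),

$$\Big|\frac{d\Psi}{du}\Big|=\Big|\int f\,d(\nu'-\nu)\Big|\le C\zeta .$$

Integration in $u$ completes the proof. □
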